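\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{enumitem}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}

\newcommand{\M}{\mathcal{M}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\T}{\mathrm{T}}
\newcommand{\D}{\mathrm{D}}
\newcommand{\Proj}{\mathcal{P}}

\begin{document}

\title{Retractions by Alternating Projections:\\ A Short Proof via the Tangent Map}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Alternating projections carry a point near the intersection $\M$ of two manifolds to a limit in $\M$. Chen, He and Huang proved that, for exact and inexact projections onto cleanly intersecting $C^{p,1}$ manifolds, this limit defines a retraction on $\M$ if $p\ge2$ and a second-order retraction if $p\ge 3$. They obtained a second-order retraction from NewtonSLRA as well. We give a short, self-contained proof of these results. If a map $\varphi$ fixes $\M$ and contracts the normal directions, then its tangent map $(y,v)\mapsto(\varphi(y),\D\varphi(y)v)$ does the same for the tangent bundle $\T\M$. A single elementary convergence lemma therefore gives both the existence of the limit and, by induction, its smoothness. No recursion for derivatives has to be estimated, and all orders of differentiability are treated at once.
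\end{abstract}

\noindent\textbf{Mathematics Subject Classification (2020):} 65K10 $\cdot$ 58C05 $\cdot$ 37D10 $\cdot$ 90C26.\\
\noindent\textbf{Keywords:} alternating projections; clean intersection; limiting map; tangent map; second-order retraction.

\section{Introduction}

The method of alternating projections (APM) looks for a common point of two sets by projecting onto each in turn. Its convergence for subspaces is von Neumann's theorem~\cite{vN}. For smooth manifolds it converges locally at a linear rate when the intersection is transversal~\cite{LM} or merely clean~\cite{AC}. Inexact versions (IAPM) retain a linear rate~\cite{KT,DL}, and the NewtonSLRA scheme converges quadratically~\cite{SS}.

Riemannian optimization asks for more than convergence. Its algorithms return from a tangent step to the manifold by means of a \emph{retraction}, which must depend smoothly on both the base point and the step~\cite{AM,Boumal}. Chen, He and Huang~\cite{CHH} showed that the limits of the three methods above supply such maps on an intersection manifold. The purpose of this paper is to give a simpler proof of their theorem.

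\paragraph{Problem setting.}
Let $\M_1,\M_2\subset\R^n$ be $C^{p,1}$ submanifolds, $p\ge2$, and put $\M:=\M_1\cap\M_2$. Let $\varphi$ denote one step of the method; for APM, $\varphi=\Proj_{\M_1}\circ\Proj_{\M_2}$. The object of study is
\begin{equation}\label{eq:psi}\tag{Lim}
\psi(x,\eta):=\lim_{k\to\infty}\varphi^k(x+\eta),\qquad x\in\M,\quad \eta\in\T_x\M\ \text{small}.
\end{equation}

\begin{theorem}[Informal; cf.\ {\cite[Theorem 1]{CHH}}]\label{thm:informal}
Suppose that the intersection is clean at $\bar x\in\M$.
\begin{enumerate}[leftmargin=*,label=(\roman*)]
\item For APM, and for IAPM with $C^{p-1,1}$ first-order consistent projections, $\psi$ is a $C^{p-1}$ retraction near $\bar x$. It has second order when $p\ge3$.
\item The same is true of NewtonSLRA when the intersection is transversal.
\end{enumerate}
\end{theorem}

The precise statements are Theorems~\ref{thm:AP} and~\ref{thm:Newton}. They contain Theorems 2--4 of~\cite{CHH}, where $C^1$ and $C^2$ regularity are proved, and they do not need the second-order residual conditions assumed there.

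The hard part is the smoothness of $\psi$. In~\cite{CHH}, convergence rates are imported from the literature. The first and second derivatives of $\varphi^k$ are then split into tangential and normal parts, and coupled recursions for these parts show that their increments are summable. Another pair of recursions yields the second-order property. Zheng and Chen carry out an analysis of this kind in local coordinates, first for a regularized NewtonSLRA~\cite[Appendix B]{ZC1} and then for general maps fixing a manifold pointwise~\cite[Theorem 3.1 and Appendix A]{ZC2}. The latter proof uses tubular charts and recurrences for the derivatives of orders one and two. It allows H\"older derivatives and a weaker, spectral, contraction hypothesis, which we do not pursue.

Our proof replaces all these recursions by one observation: \emph{the hypotheses that make the iterates of $\varphi$ converge are inherited by its tangent map}
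\[
\T\varphi(y,v)=\bigl(\varphi(y),\D\varphi(y)v\bigr).
\]
Indeed, $\T\varphi$ fixes $\T\M$ pointwise, and its derivative at $(\bar x,0)$ consists of two copies of $\D\varphi(\bar x)$. Since $(\T\varphi)^k=\T(\varphi^k)$, uniform convergence of the lifted iterates is $C^1$ convergence of the original ones, and lifting again gives the higher derivatives. The second-order property then comes from differentiating one identity twice.

Several ingredients are borrowed. Smoothness of limit maps is a classical subject in dynamics~\cite{Falconer,HPS}. Passing to the tangent map to gain a derivative is a familiar device for flows and invariant manifolds (compare~\cite{HP,HPS}), and the lifted iteration is the one studied in automatic differentiation~\cite{Gilbert}. Our convergence lemma is a version of the usual linear convergence argument~\cite{LM,AC}. From~\cite{ZC2} we take the idea of treating an abstract map with a manifold of fixed points and reading the retraction properties off the derivative of its ambient limit. What we add is a form of the convergence lemma that survives the lift, so that it proves smoothness by itself. None of the results just mentioned is used: the proof needs only calculus and the inverse function theorem.

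\paragraph{Outline of this paper.}
Section~\ref{sec:prelim} fixes the terminology, and Section~\ref{sec:maps} recalls the algorithms and the standard facts about projections. Section~\ref{sec:main} contains the proof, whose core is Lemmas~\ref{lem:conv} and~\ref{lem:lift}.

\section{Notations and Background}\label{sec:prelim}

\textbf{Notations.}
The letter $\E$ stands for a Euclidean space, and $\E\times\E$ carries the product inner product. We write $\B(x,\delta)$ for an open ball, $d_S$ for the distance to a set $S$, and $\Proj_S$ for the nearest-point map where it is single-valued. Linear maps carry the operator norm. We set $(A\oplus A)(u,v):=(Au,Av)$ and, if $A$ is surjective, $A^\dagger:=A^*(AA^*)^{-1}$.

For $r\ge0$, the class $C^{r,1}$ consists of the $C^r$ maps with locally Lipschitz $r$th derivative. It contains $C^{r+1}$ and is closed under composition. A sequence of $C^r$ maps \emph{converges in $C^r(V)$} if all partial derivatives of orders $0,\dots,r$ converge uniformly on the open set $V$. The limit is then $C^r$, and derivatives pass to the limit. A map $F$ is \emph{strictly differentiable} at $\bar z$ if, for some linear map $\D F(\bar z)$,
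\[
F(z)-F(w)=\D F(\bar z)(z-w)+o(\|z-w\|)\qquad\text{as } z,w\to\bar z .
\]
Every $C^1$ map has this property.

\subsection{Submanifolds}

Let $q\ge1$. A set $\N\subset\E$ is a $C^q$ (or $C^{q,1}$) \emph{submanifold} if, near each of its points, it is the zero set of a $C^q$ (or $C^{q,1}$) map $h$ with surjective derivative, called a \emph{defining function}. Its tangent space is $\T_w\N=\ker\D h(w)$, so the projector
\[
\Proj_{\T_w\N}=I-\D h(w)^\dagger\D h(w)
\]
is continuous in $w\in\N$. Its tangent bundle is $\T\N:=\{(w,u):w\in\N,\ u\in\T_w\N\}\subset\E\times\E$.

A submanifold is locally closed. Hence every $z$ close to a given $\bar z\in\N$ has a nearest point $w$ in $\N$, and every such $w$ satisfies
\begin{equation}\label{eq:nearest}
\|z-w\|\le\|z-\bar z\|,\qquad z-w\perp\T_w\N .
\end{equation}
In particular, $w\to\bar z$ as $z\to\bar z$. For the manifold $\M$ we abbreviate $P_x:=\Proj_{\T_x\M}$.

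\subsection{Clean intersection and transversality}

\begin{assumption}[Clean intersection]\label{as:clean}
The sets $\M_1,\M_2\subset\R^n$ are $C^{p,1}$ submanifolds with $p\ge2$. Near the point $\bar x\in\M=\M_1\cap\M_2$, the set $\M$ is a $C^{p,1}$ submanifold and $\T_x\M=\T_x\M_1\cap\T_x\M_2$.
\end{assumption}

The intersection is \emph{transversal} at $\bar x$ if $\T_{\bar x}\M_1+\T_{\bar x}\M_2=\R^n$. For defining functions $h_1,h_2$ of $\M_1,\M_2$, this says that $h=(h_1,h_2)$ has surjective derivative at $\bar x$. Then $h$ is a defining function of $\M$ near $\bar x$, and Assumption~\ref{as:clean} holds. Cleanness will be used through the following well-known fact.

\begin{lemma}\label{lem:angle}
Let $L_1,L_2\subset\E$ be linear subspaces, $A=\Proj_{L_1}\Proj_{L_2}$ and $P=\Proj_{L_1\cap L_2}$. Then $AP=PA=P$ and $\|A-P\|<1$.
\end{lemma}

\begin{proof}
The identities hold because $L_1\cap L_2\subset L_i$. They give $A-P=\Proj_{L_1}\Proj_{L_2}(I-P)$. An orthogonal projector strictly shortens each vector that it does not fix. So a vector whose length is preserved by this product lies in $(L_1\cap L_2)^\perp\cap L_2\cap L_1=\{0\}$. Compactness of the unit sphere gives $\|A-P\|<1$.
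\end{proof}

\subsection{Retraction}

\begin{definition}[cf.\ \cite{AM}]\label{def:retr}
Let $\M$ be a $C^{r+1}$ submanifold, $r\ge1$, and let $\Omega$ be open in $\M$. A \emph{$C^r$ retraction over $\Omega$} is a $C^r$ map $\psi$ from a neighborhood of $\Omega\times\{0\}$ in $\T\M$ to $\M$ such that, for all $x\in\Omega$ and $\eta\in\T_x\M$, the curve $c(t)=\psi(x,t\eta)$ has $c(0)=x$ and $\dot c(0)=\eta$. It has \emph{second order} if $r\ge2$ and the intrinsic acceleration $P_x\ddot c(0)$ of every such curve is zero.
\end{definition}

\section{Review of the alternating-projection-type maps}\label{sec:maps}

The facts in this section are standard; see~\cite{LM,AM,DL}. We prove them for completeness.

\subsection{Exact and inexact projections}

\begin{proposition}\label{prop:proj}
Let $\N$ be a $C^{p,1}$ submanifold, $p\ge2$, and let $x\in\N$. Then $\Proj_\N$ is single-valued and $C^{p-1,1}$ near $x$, and $\D\Proj_\N(x)=\Proj_{\T_x\N}$.
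\end{proposition}

\begin{proof}
Take a defining function $h$ and the $C^{p-1,1}$ map $G(w,\mu):=(w+\D h(w)^*\mu,\,h(w))$. The equation
\[
\D G(x,0)[a,b]=\bigl(a+\D h(x)^*b,\ \D h(x)a\bigr)=(u,0)
\]
has a unique solution, in which $a=\Proj_{\T_x\N}u$. Thus $\D G(x,0)$ is injective, hence invertible, and $G$ has a $C^{p-1}$ local inverse. This inverse is $C^{p-1,1}$, because $\D(G^{-1})=(\D G\circ G^{-1})^{-1}$ is $C^{p-2,1}$. If $y$ is close to $x$ and $w$ is a nearest point to $y$ in $\N$, then \eqref{eq:nearest} gives $G(w,\mu)=(y,0)$ with $(w,\mu)$ close to $(x,0)$. So $w$ is the first component of $G^{-1}(y,0)$, and all the claims follow.
\end{proof}

Following~\cite{CHH}, we call a continuous map $\phi$ on an open set $U$ \emph{first-order consistent} with $\Proj_\N$ if, for every $x\in\N\cap U$,
\[
\|\phi(y)-\Proj_\N(y)\|=o\bigl(d_\N(y)\bigr)\qquad\text{as }y\to x .
\]
Since $d_\N(y)\le\|y-x\|$, Proposition~\ref{prop:proj} then gives $\phi(y)=x+\Proj_{\T_x\N}(y-x)+o(\|y-x\|)$, that is,
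\begin{equation}\label{eq:jet}
\phi(x)=x,\qquad \D\phi(x)=\Proj_{\T_x\N}\qquad(x\in\N\cap U).
\end{equation}
Besides $\Proj_\N$ itself, the main example is the \emph{linearized projection}
\begin{equation}\label{eq:lin}
\mathcal L_h(y):=y-\D h(y)^\dagger h(y),
\end{equation}
which is the point of the affine space $\{w:h(y)+\D h(y)(w-y)=0\}$ nearest to $y$.

\begin{lemma}\label{lem:lin}
If $h$ is a $C^{p,1}$ defining function of $\N$, $p\ge 2$, then $\mathcal L_h$ is $C^{p-1,1}$ and first-order consistent with $\Proj_\N$.
\end{lemma}

\begin{proof}
The regularity is clear from \eqref{eq:lin}. Let $y\to x\in\N$ and $w=\Proj_\N(y)$. Then $h(y)=\D h(w)(y-w)+o(\|y-w\|)$ and $\D h(y)^\dagger=\D h(w)^\dagger+o(1)$. By \eqref{eq:nearest}, the projector $\D h(w)^\dagger\D h(w)$ fixes $y-w$. Hence $\mathcal L_h(y)=w+o(\|y-w\|)$.
\end{proof}

\subsection{APM, IAPM and NewtonSLRA}

Exact and inexact alternating projections are covered by one assumption.

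\begin{assumption}\label{as:maps}
Near $\bar x$ we have $\varphi=\phi_1\circ\phi_2$, where $\phi_i$ is defined near $\bar x$ and first-order consistent with $\Proj_{\M_i}$. The map $\varphi$ is $C^{r,1}$ for some integer $r$ with $1\le r\le p-1$.
\end{assumption}

\begin{remark}\label{rem:compare}
Assumptions 2 and 3 of~\cite{CHH} include Assumption~\ref{as:maps}, with $r=1$ if $p=2$ and $r=2$ if $p\ge3$. They also restrict the ranges of the $\phi_i$ and their tangential and normal residuals; we use neither restriction. If each $\phi_i$ is an exact or a linearized projection, then Assumption~\ref{as:maps} holds with $r=p-1$, by Proposition~\ref{prop:proj} and Lemma~\ref{lem:lin}.
\end{remark}

NewtonSLRA~\cite{SS} is defined for an affine subspace $\M_1$. Its step is
\begin{equation}\label{eq:Newton}
\varphi(y):=\Proj_{\M_1\cap(z+\T_z\M_2)}(z),\qquad z=\Proj_{\M_2}(y).
\end{equation}
Projecting $y$ in place of $z$ gives the same point, since $y-z\perp\T_z\M_2$.

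\section{Limiting Retractions via the Tangent Map}\label{sec:main}

We first show that the iterates of an admissible map, in the sense below, converge (Subsection~\ref{sub:conv}) and that admissibility passes to the tangent map (Subsection~\ref{sub:reg}). Subsection~\ref{sub:retr} derives the retraction properties, and the last two subsections apply them to the algorithms.

\begin{definition}\label{def:adm}
Let $r\ge0$, let $\N\subset\E$ be a $C^{r+1}$ submanifold, and let $F:U\to\E$ be a $C^{r,1}$ map on an open neighborhood $U$ of $\bar z\in\N$. The triple $(F,\N,\bar z)$ is \emph{$r$-admissible} if
\begin{enumerate}[label=(\alph*)]
\item $F(w)=w$ for all $w\in\N\cap U$;
\item $F$ is strictly differentiable at $\bar z$, and $\|\D F(\bar z)-\Proj_{\T_{\bar z}\N}\|<1$.
\end{enumerate}
\end{definition}

Strict differentiability is automatic for $r\ge1$. It is stated because the last lift in the induction is only Lipschitz.

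\subsection{Linear convergence}\label{sub:conv}

\begin{lemma}\label{lem:conv}
If $(F,\N,\bar z)$ is $0$-admissible, then on some ball around $\bar z$ all iterates $F^k$ are defined and converge uniformly to a map with values in $\N$.
\end{lemma}

\begin{proof}
Put $A=\D F(\bar z)$ and fix $\theta$ with $\|A-\Proj_{\T_{\bar z}\N}\|<\theta<1$. Let $z\to\bar z$ and let $w$ be a nearest point to $z$ in $\N$. By (a), (b) and \eqref{eq:nearest},
\[
F(z)-w=F(z)-F(w)=(A-\Proj_{\T_w\N})(z-w)+o(\|z-w\|).
\]
Since $\Proj_{\T_w\N}\to\Proj_{\T_{\bar z}\N}$, we have $\|F(z)-w\|\le\theta\|z-w\|$ for all $z$ in some ball $\B(\bar z,\delta)\subset U$. On this ball, therefore,
\begin{equation}\label{eq:step}
d_\N(F(z))\le\theta\,d_\N(z),\qquad \|F(z)-z\|\le2\,d_\N(z).
\end{equation}
We take $\delta$ so small that $\N\cap\overline{\B}(\bar z,\delta)$ is closed.

Let $\rho=(1-\theta)\delta/3$, $z_0\in\B(\bar z,\rho)$ and $z_{k+1}=F(z_k)$. If $z_0,\dots,z_k$ lie in $\B(\bar z,\delta)$, then \eqref{eq:step} gives
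\begin{equation}\label{eq:geom}
d_\N(z_j)\le\theta^j\rho,\qquad\|z_{j+1}-z_j\|\le2\theta^j\rho\qquad(j\le k),
\end{equation}
so that $\|z_{k+1}-\bar z\|\le\rho+2\rho/(1-\theta)<\delta$. By induction, \eqref{eq:geom} holds for all $j$. Hence the iterates converge uniformly on $\B(\bar z,\rho)$. Each limit lies in $\B(\bar z,\delta)$ at distance zero from $\N$, and so belongs to $\N$.
\end{proof}

\subsection{\texorpdfstring{$C^r$}{Cr} regularity of the limiting map}\label{sub:reg}

The \emph{tangent map} of a $C^1$ map $G$ on $U\subset\E$ is
\[
\T G(z,v):=\bigl(G(z),\D G(z)v\bigr),\qquad(z,v)\in U\times\E .
\]

\begin{lemma}\label{lem:lift}
If $(F,\N,\bar z)$ is $r$-admissible and $r\ge1$, then $(\T F,\T\N,(\bar z,0))$ is $(r-1)$-admissible.
\end{lemma}

\begin{proof}
\textbf{Step 1: the derivative of a tangent map.}
Let $G$ be $C^{1,1}$ near $\bar z$, and let $(z,v)$ and $(w,u)$ tend to $(\bar z,0)$. We have
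\[
\D G(z)v-\D G(w)u-\D G(\bar z)(v-u)
=\bigl(\D G(z)-\D G(\bar z)\bigr)(v-u)+\bigl(\D G(z)-\D G(w)\bigr)u .
\]
The first term on the right is $o(\|v-u\|)$. The second is $O(\|z-w\|\,\|u\|)$, which is $o(\|z-w\|)$ because $u\to0$. As $G$ itself is $C^1$, it follows that $\T G$ is strictly differentiable at $(\bar z,0)$, with
\begin{equation}\label{eq:DT}
\D(\T G)(\bar z,0)=\D G(\bar z)\oplus\D G(\bar z).
\end{equation}

\textbf{Step 2: the manifold.}
If $h$ is a $C^{r+1}$ defining function of $\N$, then $\T\N$ is locally the zero set of the $C^r$ map $\T h$. The derivative of $\T h$ at $(z,v)$ is block triangular with both diagonal blocks equal to $\D h(z)$, so it is surjective. Thus $\T\N$ is a $C^r$ submanifold. By \eqref{eq:DT} with $G=h$, its tangent space at $(\bar z,0)$ is $\T_{\bar z}\N\times\T_{\bar z}\N$. The projector onto this space is $P\oplus P$, where $P=\Proj_{\T_{\bar z}\N}$.

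\textbf{Step 3: the map.}
The map $\T F$ is $C^{r-1,1}$. Differentiating $F(w)=w$ along $\N$ gives $\D F(w)u=u$ for $w\in\N\cap U$ and $u\in\T_w\N$, so $\T F$ satisfies (a). It satisfies (b) by Step 1 with $G=F$, since
\[
\bigl\|\D F(\bar z)\oplus\D F(\bar z)-P\oplus P\bigr\|=\|\D F(\bar z)-P\|<1. \qedhere
\]
\end{proof}

\begin{proposition}\label{prop:smooth}
If $(F,\N,\bar z)$ is $r$-admissible, then on some open neighborhood $V$ of $\bar z$ all iterates $F^k$ are defined and converge in $C^r(V)$ to a map with values in $\N$.
\end{proposition}

\begin{proof}
We use induction on $r$, for all Euclidean spaces at once. The case $r=0$ is Lemma~\ref{lem:conv}. Let $r\ge1$. By Lemma~\ref{lem:lift} and the induction hypothesis, the iterates of $\T F$ are defined on some neighborhood $V\times\B(0,2\varepsilon)$ of $(\bar z,0)$ and converge there in $C^{r-1}$ to a map into $\T\N$. By the chain rule,
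\[
(\T F)^k(z,v)=\bigl(F^k(z),\ \D(F^k)(z)v\bigr).
\]
The first component shows that $F^k$ converges uniformly on $V$ to a map into $\N$. The second, with $v$ equal to $\varepsilon$ times a coordinate unit vector, shows that each first partial derivative of $F^k$ converges in $C^{r-1}(V)$. Hence $F^k$ converges in $C^r(V)$.
\end{proof}

\subsection{First- and second-order retraction properties}\label{sub:retr}

\begin{theorem}\label{thm:general}
Let $r\ge1$, let $U\subset\E$ be open, let $\M\subset U$ be a $C^{r+1}$ submanifold, and let $\varphi:U\to\E$ be $C^{r,1}$. Suppose that, for every $x\in\M$,
\begin{equation}\label{eq:FP}\tag{FP}
\varphi(x)=x,\qquad \D\varphi(x)P_x=P_x\D\varphi(x)=P_x,\qquad\|\D\varphi(x)-P_x\|<1 .
\end{equation}
Then \eqref{eq:psi} defines a $C^r$ retraction over $\M$, which has second order if $r\ge2$. For each compact $K\subset\M$ there is $\rho_K>0$ such that its domain contains all $(x,\eta)\in\T\M$ with $x\in K$ and $\|\eta\|<\rho_K$.
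\end{theorem}

\begin{proof}
Each triple $(\varphi,\M,x)$ is $r$-admissible. Let $V\supset\M$ be the union of the neighborhoods given by Proposition~\ref{prop:smooth}. Then $\Phi:=\lim_k\varphi^k$ is a $C^r$ map $V\to\M$ that fixes $\M$ pointwise. So $\psi(x,\eta)=\Phi(x+\eta)$ is $C^r$ on the open set $\{(x,\eta)\in\T\M:x+\eta\in V\}$. The radius $\rho_K$ exists because $K$ is compact and $V$ is open.

Fix $x\in\M$ and put $A=\D\varphi(x)$. By \eqref{eq:FP}, $A^k-P_x=(A-P_x)^k\to0$. Hence
\begin{equation}\label{eq:DPhi}
\D\Phi(x)=\lim_{k\to\infty}\D(\varphi^k)(x)=\lim_{k\to\infty}A^k=P_x .
\end{equation}
For $\eta\in\T_x\M$, the curve $c(t)=\Phi(x+t\eta)$ therefore has $c(0)=x$ and $\dot c(0)=\eta$.

Now let $r\ge2$. Since $c(t)\in\M$, we have $\Phi(c(t))=c(t)=\Phi(x+t\eta)$. Differentiating the two outer expressions twice at $t=0$ gives
\[
\D^2\Phi(x)[\eta,\eta]+P_x\ddot c(0)=\D^2\Phi(x)[\eta,\eta].
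\]
Thus $P_x\ddot c(0)=0$.
\end{proof}

The last computation is the one that~\cite[Lemma 4.10]{CHH} performs for a single step $\varphi$, applied here to the limit $\Phi$.

\subsection{Verification for APM and IAPM}

\begin{theorem}\label{thm:AP}
Under Assumptions~\ref{as:clean} and~\ref{as:maps}, the limit \eqref{eq:psi} is a $C^r$ retraction over a neighborhood of $\bar x$ in $\M$, and it has second order if $r\ge2$. If the assumptions hold for one map $\varphi$ at every point of a compact set $K\subset\M$, the same is true over a neighborhood of $K$, and the domain contains $\{(x,\eta)\in\T\M:x\in K,\ \|\eta\|<\rho_K\}$ for some $\rho_K>0$.
\end{theorem}

\begin{proof}
For $x\in\M$ near $\bar x$ (or near $K$), \eqref{eq:jet} gives $\varphi(x)=x$ and $\D\varphi(x)=\Proj_{\T_x\M_1}\Proj_{\T_x\M_2}$. Since $\T_x\M=\T_x\M_1\cap\T_x\M_2$, Lemma~\ref{lem:angle} yields \eqref{eq:FP}. As $r+1\le p$, Theorem~\ref{thm:general} applies to $\M\cap U$ for a small open neighborhood $U$ of $\bar x$ (or of $K$).
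\end{proof}

By Remark~\ref{rem:compare}, the cases $r=1$ and $r=2$ contain Theorems 2 and 3 of~\cite{CHH}. The case $r=p-1$ is Theorem~\ref{thm:informal}(i).

\subsection{Verification for NewtonSLRA}

\begin{theorem}\label{thm:Newton}
Let $\M_1$ be an affine subspace and $\M_2$ a $C^{p,1}$ submanifold, $p\ge2$, meeting transversally at $\bar x$. Then the map \eqref{eq:Newton} is defined near $\bar x$, and \eqref{eq:psi} is a $C^{p-1}$ retraction over a neighborhood of $\bar x$ in $\M$. It has second order if $p\ge3$.
\end{theorem}

\begin{proof}
Choose defining functions $h_1,h_2$ with $h_1$ affine. By transversality, $h=(h_1,h_2)$ is a $C^{p,1}$ defining function of $\M$ near $\bar x$. For $z\in\M_2$ near $\bar x$,
\[
h(z)+\D h(z)(w-z)=\bigl(h_1(w),\ \D h_2(z)(w-z)\bigr),
\]
and this vanishes exactly when $w\in\M_1\cap(z+\T_z\M_2)$. Hence $\varphi=\mathcal L_h\circ\Proj_{\M_2}$. By Proposition~\ref{prop:proj} and Lemma~\ref{lem:lin}, $\varphi$ is defined and $C^{p-1,1}$ near $\bar x$. For $x\in\M$ near $\bar x$, \eqref{eq:jet} gives $\varphi(x)=x$ and $\D\varphi(x)=P_x\Proj_{\T_x\M_2}=P_x$. So \eqref{eq:FP} holds, and Theorem~\ref{thm:general} applies near $\bar x$ with $r=p-1$.
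\end{proof}

This is Theorem~\ref{thm:informal}(ii); the case $p=3$ is Theorem 4 of~\cite{CHH}.

\begin{remark}[Hybrid schemes]
Let $G$ be a fixed finite composition of $C^{r,1}$ maps satisfying \eqref{eq:FP}. Near $\M$, the map $\Phi\circ G$ is $C^r$, takes values in $\M$ and fixes $\M$, and its derivative at $x\in\M$ is $P_x\D G(x)=P_x$. These are the only properties of $\Phi$ used after \eqref{eq:DPhi}. Hence $\Phi\circ G$ also induces a $C^r$ retraction, of second order if $r\ge2$. This recovers~\cite[Theorem 5]{CHH}, in which fixed numbers of exact and inexact steps precede NewtonSLRA.
\end{remark}

\section{Conclusion}

The retraction theorem of Chen, He and Huang follows from one convergence lemma, applied to the iteration and to its successive tangent maps. Each lift costs one derivative of the map and one of the manifold. The $C^{p-1,1}$ regularity of the projections therefore allows $p-1$ lifts and gives a $C^{p-1}$ retraction. Apart from smoothness, an algorithm enters only through the first-order conditions \eqref{eq:FP}, so exact, inexact and Newton-type steps share the same proof.

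\end{document}
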